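\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem*{claimR}{Claim R}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tS}{\widetilde{\Sigma}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\cth}{\check{\theta}}
\newcommand{\nm}[1]{\Vert #1\Vert}

\begin{document}

\title{\bf Error bounds for renewable expected shortfall regression:
a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Renewable expected shortfall (ES) regression estimates a sparse tail model from
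batches of data that are read only once. The main theorem of Rao, Weng, Jiang and
Guo (2026) asserts that their online estimator obeys offline error bounds after any
number of batches. That theorem is false, so it has no proof as stated. In a
Gaussian model satisfying all its hypotheses, it fails at the sixth batch, and no
choice of absolute constants rescues it. We give one short argument that yields two
correct versions. For the original estimator, the asserted bounds hold with explicit
factors depending on the batch index, and the linear growth in the prediction bound
is attained. For a slightly modified estimator, they hold in full, with the same
hypotheses, constants and probability, for any number of batches. Apart from
elementary inequalities, the proofs use only the Rademacher contraction inequality.
\end{abstract}

\section{Introduction}

Expected shortfall (ES) averages an outcome over the tail beyond a given quantile.
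It is a coherent risk measure \citep{acerbi}, and a regression model for ES
describes how covariates affect the severity of extreme losses.

ES is not the minimizer of any expected loss \citep{gneiting}, although the pair
formed by the quantile and the ES is \citep{fissler}. \citet{barendse} proposed to
fit the quantile first and then run least squares on an adjusted response.
\citet{zhang} added $\ell_1$ penalties and proved non-asymptotic error bounds in
high dimensions.

For streaming data, \citet{han} computed the lasso from running sums.
\citet{luo} treated generalized linear models by replacing the past loss with a
quadratic centered at the last estimate. \citet{rao} carried this construction over
to ES regression. Their main result, Theorem~3.1 there, says that the estimation
error does not accumulate over batches. Other work casts doubt on the construction.
\citet{gao} note that it discards a nonzero gradient and that the bounds of
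\citet{luo} grow exponentially in the number of batches. They retain the gradient,
as do \citet{ham}. For least squares, \citet[Proposition~1 and Example~1]{guo} show
that the penalty subgradients add up, and give a noiseless example in which the
estimate collapses to zero. Closest to the present setting, \citet{wang} obtain
offline rates for a different ES estimator, which uses a Huber loss and retains the
gradients. They allow heavy tails. Their analysis tracks Taylor remainders, pays a
first-stage fluctuation term for each batch, and needs a sample size quadratic in
the sparsity.

This paper revisits the main theorem of \citet{rao} and obtains the following.

(1). Under the hypotheses of that theorem, we prove correct bounds for the original
estimator. With the usual tuning they grow polynomially in the batch index
(Theorem~\ref{thm:orig}).

(2). We disprove the theorem as stated by computing the leading term of the error
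in an example (Theorem~\ref{thm:false}). The mechanism is the one identified by
\citet{guo}; we establish it with noise, a random design and an estimated quantile.

(3). We prove the asserted bounds in full for an estimator that stores one extra
vector and uses the preceding quantile estimate (Theorem~\ref{thm:new}).

Both upper bounds come from one quadratic inequality, Lemma~\ref{lem:step}. The
main simplification is to measure the error in the norm of the cumulative Gram
matrix. These matrices increase, so one use of the Cauchy--Schwarz inequality
handles the whole past. We need no entrywise bound on the sample covariance, no
proof that the error lies in a cone, and none of the lemmas of \citet{zhang} on
which \citet{rao} rely.

Section~2 defines the estimators, Section~3 states the results, and Section~4
concludes. Appendix~A proves the theorems, and Appendix~B proves the concentration
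bounds that they use.

{\bf Notations.} We write $\nm{u}_r$ for the $\ell_r$ norm, $u_S$ for the
restriction of $u$ to an index set $S$, and $\nm{u}_A=(u^\top Au)^{1/2}$ for a
positive semidefinite matrix $A$. Also $x_-=\min(x,0)$ and $\ell=\log p$, where
$p\ge2$. The symbols $\lesssim$ and $\asymp$ hide constants independent of the
dimension, the sparsity, the sample sizes and the batch index.

\section{Methodology}

\subsection{Existing offline methods}

Fix $\tau\in(0,1)$ and let $(Y,X)\in\R\times\R^p$ satisfy
\[
Q_\tau(Y\mid X)=X^\top\beta^*,\qquad
ES_\tau(Y\mid X):=\frac1\tau\int_0^\tau Q_v(Y\mid X)\,dv=X^\top\theta^*,
\]
where $Q_v$ denotes the $v$-th quantile. Put $\varepsilon=Y-X^\top\beta^*$ and
\[
Z(\beta)=(Y-X^\top\beta)_-+\tau X^\top\beta,\qquad
e(\beta)=Z(\beta)-\tau X^\top\theta^*.
\]
The model gives $\tau X^\top\theta^*=\tau X^\top\beta^*+\E(\varepsilon_-\mid X)$,
that is,
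\begin{equation}\label{eq:center}
e(\beta^*)=\varepsilon_--\E(\varepsilon_-\mid X).
\end{equation}
Given a quantile estimate $\hb$, \citet{zhang} estimate $\theta^*$ by minimizing
$(2n)^{-1}\sum_{i=1}^n\{Z_i(\hb)-\tau X_i^\top\theta\}^2+\tau\lambda\nm{\theta}_1$.

\subsection{Online estimation}

Independent copies of $(Y,X)$ arrive in batches
$\mathcal D_t=\{(Y_{ti},X_{ti})\}_{i=1}^{n_t}$, $t=1,\dots,b$. Let
\[
N_s=\sum_{t\le s}n_t,\qquad
\tS_s=\frac1{N_s}\sum_{t\le s}\sum_{i=1}^{n_t}X_{ti}X_{ti}^\top .
\]
Terms multiplied by $N_0=0$ are absent. The quantile estimate $\hb^{(t)}$ may be
any measurable function of $\mathcal D_1,\dots,\mathcal D_t$. Batch sizes and
penalty levels $\lambda_t$ are deterministic. The estimator of \citet{rao} is
\begin{equation}\label{eq:orig}
\hth^{(s)}\in\arg\min_\theta\Big[
\frac{\tau^2N_{s-1}}{2N_s}\nm{\theta-\hth^{(s-1)}}_{\tS_{s-1}}^2
+\frac1{2N_s}\sum_{i=1}^{n_s}\{Z_{si}(\hb^{(s)})-\tau X_{si}^\top\theta\}^2
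+\tau\lambda_s\nm{\theta}_1\Big].
\end{equation}
We also study a modification. With $t^-=\max(t-1,1)$, let
\begin{equation}\label{eq:new}
\cth^{(s)}\in\arg\min_\theta\Big[\frac{\tau^2}2\nm{\theta}_{\tS_s}^2
-\tau V_s^\top\theta+\tau\lambda_s\nm{\theta}_1\Big],\qquad
V_s=\frac1{N_s}\sum_{t\le s}\sum_{i=1}^{n_t}Z_{ti}(\hb^{(t^-)})X_{ti}.
\end{equation}
This is a pooled lasso computed from the running averages $\tS_s$ and $V_s$, so it
too reads each batch once and needs $O(p^2)$ memory. Neither ingredient is new.
Keeping the linear term is the remedy of the papers cited above. Fitting a nuisance
parameter on past data to obtain a martingale is a standard device in online
semiparametric estimation; see, for example, \citet{luedtke}.

\section{Theory}

\subsection{Estimation error bounds}

Let $\Sigma=\E(XX^\top)$ and $\sigma^2=\max_j\Sigma_{jj}$. Let $S$ be the support
of $\theta^*$, and put $s_e=|S|\ge1$ and $s_0=\max(s_e,\nm{\beta^*}_0)$. Let $M_3$
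be the least constant with $\E|X^\top u|^3\le M_3\nm{u}_\Sigma^3$ for all $u$. The
assumptions are those of \citet{rao}.

\begin{assumption}\label{as:1}
The conditional distribution function $F$ of $\varepsilon$ given $X$ is
differentiable, with $|F(x)-F(0)|\le F_u|x|$ for all $x$. For some
$q\ge\sigma_\varepsilon>0$ and all integers $m\ge2$,
$\E(|\varepsilon_-|^m\mid X)\le m!\,\sigma_\varepsilon^2q^{m-2}/2$.
\end{assumption}

\begin{assumption}\label{as:2}
We have $\nm{X}_\infty\le B$ and $\E(X^\top u)^4\le M_4\nm{u}_\Sigma^4$ for all
$u$. For some $\rho>0$, $\nm{u}_\Sigma\ge\rho\nm{u_J}_2$ whenever $|J|\le s_0$ and
$\nm{u_{J^c}}_1\le3\nm{u_J}_1$.
\end{assumption}

Fix $k\in\{s_e,s_0\}$, put $K=\sqrt k/\rho$, and define
\begin{align*}
n_*&=C\max\Big\{\frac{M_4\sigma^2(s_0+2)}{\rho^2},\
\frac{2q^2B^2}{\sigma_\varepsilon^2\sigma^2}\Big\}\log(2p),\\
\lambda_*(N,r_0,r_1)&=\max\big\{4\sigma(2q+5Br_1)\sqrt{\ell/N},\
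F_uM_3r_0^2/K\big\}.
\end{align*}
Here $C$ is a large absolute constant; any $C\ge12800^2$ works in our proofs.
Given deterministic radii $r_{0,t},r_{1,t}>0$, let
\[
\mathcal E_s=\big\{\nm{\hb^{(t)}-\beta^*}_\Sigma\le r_{0,t}\ \text{ and }\
\nm{\hb^{(t)}-\beta^*}_1\le r_{1,t}\ \text{ for all }t\le s\big\}.
\]
In this notation the main theorem of \citet{rao} reads as follows.

\begin{claimR}[\citealp{rao}, Theorem 3.1]
Let Assumptions~\ref{as:1}--\ref{as:2} hold, with $n_1>n_*$, $r_{0,t}=r_0$,
$r_{1,t}=r_1$, $\lambda_t\ge\lambda_*(N_t,r_0,r_1)$ and
$\lambda_t\sqrt{N_t}\asymp\lambda_{t+1}\sqrt{N_{t+1}}$. If $\mathcal E_b$ holds,
then for each $s\le b$, with probability at least $1-5/p$,
\begin{equation}\label{eq:claim}
\tau\nm{\hth^{(s)}-\theta^*}_\Sigma\le4K\lambda_s,\qquad
\tau\nm{\hth^{(s)}-\theta^*}_1\le52K^2\lambda_s .
\end{equation}
\end{claimR}

We have resolved a few misprints. The normalization of $\tS_s$ and the factor
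$\tau$ in the penalty of \eqref{eq:orig} are those used in the proof of
\citet{rao}. The square in the definition of $\sigma$ and the absolute value in
that of $M_3$ follow \citet{zhang}. Finally, the printed statement has $s_0$ in
$\lambda_*$ and $s_e$ in \eqref{eq:claim}, whereas its induction step uses $s_e$ in
both places and \citet{zhang} use $s_0$ in both. Our parameter $k$ covers these two
consistent readings.

The proof offered for Claim~R derives a basic inequality containing a term
$8\tau\rho^{-1}s_e^{1/2}\lambda_s\nm{\hth^{(s)}-\theta^*}_\Sigma$, inherited from
the previous batch. This term is missing from the concluding display of that proof.
Its effect is measured by
\[
m_s=\sum_{t=1}^s\frac{\lambda_t\sqrt{N_t}}{\lambda_s\sqrt{N_s}},
\]
which equals $s$ for the usual tuning $\lambda_t=c\sqrt{\ell/N_t}$.

\begin{theorem}[Bounds for the original estimator]\label{thm:orig}
Let Assumptions~\ref{as:1}--\ref{as:2} hold, with $n_1>n_*$ and
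$\lambda_t\ge\lambda_*(N_t,r_{0,t},r_{1,t})$ for $t\le b$. On $\mathcal E_b$,
outside an event of probability at most $5b/p^2$, we have for all $s\le b$
\[
\tau\nm{\hth^{(s)}-\theta^*}_\Sigma\le
4Km_s\lambda_s\max\Big\{1,\frac{m_s}{16}\sqrt{\frac{n_*}{N_s}}\Big\},\qquad
\tau\nm{\hth^{(s)}-\theta^*}_1\le50K^2m_s^2\lambda_s .
\]
\end{theorem}

The exceptional probability is at most $5/p$ when $b\le p$. The maximum equals $1$
when $N_s\ge m_s^2n_*/256$. The next result shows that the remaining factor $m_s$
has the right order for equal batches. We do not claim that the factor $m_s^2$ in
the $\ell_1$ bound is optimal.

\begin{theorem}[Claim R is false]\label{thm:false}
Let $X=(1,X_2,\dots,X_p)^\top$, where $X_2,\dots,X_p$ are independent uniform
signs. Let $Y$ be independent of $X$ and normal with variance one and
$ES_\tau(Y)=1$. Take $n_t=n$ and $\lambda_t=c\sqrt{\ell/N_t}$ with a fixed $c>8q$.
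Let $p\to\infty$ with $b\le p$ and $b\ell/n\to0$. Suppose that
$P(\mathcal E_b)\to1$ with all radii equal to some $r=O(\sqrt{\ell/n})$, as holds
for instance when $\hb^{(t)}=\beta^*$. Then $K=1$, the conditions of Claim~R on the
model, on $n_1$ and on the penalties eventually hold for any fixed $C$, and
\begin{equation}\label{eq:exact}
\tau(\hth^{(b)}_1-\theta^*_1)=-\{1+o_P(1)\}\,\lambda_b\sum_{t=1}^b\sqrt{t/b}.
\end{equation}
\end{theorem}

In this example $\Sigma=I$, and the sum in \eqref{eq:exact} exceeds $2b/3$. So,
with probability tending to one, the first bound in \eqref{eq:claim} fails for
$b=6$ and the second fails for $b=78$. Larger $b$ defeats any other constants. The
regime includes $p>N_b$, for example $p=n^2$ with $b$ fixed.

The example does not depend on how $\sigma$, $M_3$ or $k$ is read. Nor does it help
to omit $\tau$ from the penalty for $t\ge2$, as in the printed definition. This
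replaces $\lambda_t$ by $\lambda_t/\tau$ and keeps $m_t\le t$, so the same proof
gives a larger error.

\subsection{Bounds free of the batch index}

\begin{theorem}[Bounds for the modified estimator]\label{thm:new}
Let Assumptions~\ref{as:1}--\ref{as:2} hold, with $n_1>n_*$. Fix $s$ and suppose
that $\lambda_s\ge\lambda_*(N_s,r_0,r_1)$, where
$r_0^2=N_s^{-1}\sum_{t\le s}n_tr_{0,t^-}^2$ and $r_1=\max_{t\le s}r_{1,t}$. On
$\mathcal E_s$, outside an event of probability at most $5/p^2$,
\[
\tau\nm{\cth^{(s)}-\theta^*}_\Sigma\le4K\lambda_s,\qquad
\tau\nm{\cth^{(s)}-\theta^*}_1\le50K^2\lambda_s .
\]
\end{theorem}

For constant radii this contains all of Claim~R, with $\cth^{(s)}$ in place of
$\hth^{(s)}$. There is no condition on the number of batches, on the sizes of later
batches, or on the ratios of successive penalties. Shrinking radii give the offline
rate.

\begin{corollary}\label{cor}
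Let the constants in Assumptions~\ref{as:1}--\ref{as:2} be fixed. Suppose that
$n_1>n_*$, $n_1\gtrsim s_0^2\ell$, $r_{0,t}\lesssim\sqrt{s_0\ell/N_t}$,
$r_{1,t}\lesssim s_0\sqrt{\ell/N_t}$, and $n_t\le N_{t-1}$ for $t\ge2$. Then
Theorem~\ref{thm:new} applies with $k=s_e$ and some
$\lambda_s\asymp\sqrt{\ell/N_s}$. Its bounds are then of order
$\sqrt{s_e\ell/N_s}$ and $s_e\sqrt{\ell/N_s}$.
\end{corollary}

The condition $n_t\le N_{t-1}$ can be met by splitting a large batch on arrival.

\section{Conclusion}

The recursion \eqref{eq:orig} shrinks at every batch and never undoes earlier
shrinkage, so its error can exceed the offline rate by a factor proportional to the
number of batches. One inequality both bounds this loss and shows that
\eqref{eq:new} avoids it. We have not treated inference. The proof of asymptotic
normality in \citet{rao} invokes Claim~R, and it needs to be reexamined when the
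number of batches diverges.

\appendix

\section{Proof of main theorems}

Whenever $\hb^{(t)}$ violates one of its two bounds in the definition of
$\mathcal E_s$, replace it by $\beta^*$. It remains a function of
$\mathcal D_1,\dots,\mathcal D_t$, and nothing changes on $\mathcal E_s$. We may
therefore assume that these bounds always hold.

Write $\xi_t(\beta)=\sum_{i=1}^{n_t}e_{ti}(\beta)X_{ti}$. Appendix~B shows that the
following two bounds hold with high probability for all $u\in\R^p$, the second for
suitable averages $g$ of the vectors $\xi_t$:
\begin{align}
\nm{u}_\Sigma&\le\max\Big\{\sqrt2\,\nm{u}_{\tS_s},\
\frac{\sqrt{n_*/N_s}}{200K}\nm{u}_1\Big\},\label{eq:curv}\\
u^\top g&\le\lambda_s\big(0.45\nm{u}_1+\tfrac12K\nm{u}_\Sigma\big).
\label{eq:score}
\end{align}
Given these, the upper bounds are deterministic. As in the usual lasso argument
\citep{bickel}, we keep a spare multiple of $\nm{u}_1$.

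\begin{lemma}\label{lem:step}
Suppose that $N_s\ge n_*$ and that \eqref{eq:curv} and \eqref{eq:score} hold. Let
$u=\tau(\theta-\theta^*)$, let $\kappa$ be a subgradient of $\nm{\cdot}_1$ at
$\theta$, and let $m\ge1$. If
\[
\tS_su=w+g-\lambda_s\kappa\qquad\text{and}\qquad
u^\top w\le\sqrt8\,K(m-1)\lambda_s\nm{u}_{\tS_s},
\]
then
\[
\nm{u}_{\tS_s}\le\sqrt8\,Km\lambda_s,\quad
\nm{u}_1\le50K^2m^2\lambda_s,\quad
\nm{u}_\Sigma\le4Km\lambda_s\max\Big\{1,\frac m{16}\sqrt{\frac{n_*}{N_s}}\Big\}.
\]
\end{lemma}

\begin{proof}
We have $3\nm{u_S}_1-\nm{u_{S^c}}_1\le3K\nm{u}_\Sigma$. This is trivial if the left
side is negative, and otherwise Assumption~\ref{as:2} gives
$\nm{u_S}_1\le\sqrt k\nm{u_S}_2\le K\nm{u}_\Sigma$. Since $\kappa_ju_j=|u_j|$ for
$j\notin S$, it follows that
\[
-\kappa^\top u\le\nm{u_S}_1-\nm{u_{S^c}}_1
\le\tfrac32K\nm{u}_\Sigma-\tfrac12\nm{u}_1 .
\]
Put $x=\nm{u}_{\tS_s}$ and $R=\sqrt8\,Km\lambda_s$. By \eqref{eq:score} and then
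\eqref{eq:curv},
\[
u^\top(g-\lambda_s\kappa)\le\lambda_s\big(2K\nm{u}_\Sigma-0.05\nm{u}_1\big)
\le\lambda_s\big(\sqrt8\,Kx-0.04\nm{u}_1\big).
\]
Multiplying the equation for $\tS_su$ by $u^\top$ therefore gives
\[
x^2+0.04\,\lambda_s\nm{u}_1\le Rx .
\]
Hence $x\le R$ and $0.04\,\lambda_s\nm{u}_1\le Rx-x^2\le R^2/4$. These are the
first two bounds. Inserting them in \eqref{eq:curv} gives the third.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orig}]
Apply Lemma~\ref{lem:curv}, and Lemma~\ref{lem:score} with $a=s$, for each
$s\le b$. Outside an event of probability $5b/p^2$, \eqref{eq:curv} and
\eqref{eq:score} hold for every $s\le b$ with $g=\xi_s(\hb^{(s)})/N_s$.

Let $u_s=\tau(\hth^{(s)}-\theta^*)$ and $G_s=N_s\tS_s$, with $u_0=0$ and $G_0=0$.
The optimality condition for \eqref{eq:orig} is
\begin{equation}\label{eq:kkt}
G_su_s=G_{s-1}u_{s-1}+\xi_s(\hb^{(s)})-N_s\lambda_s\kappa_s,
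\end{equation}
where $\kappa_s$ is a subgradient of $\nm{\cdot}_1$ at $\hth^{(s)}$. We show by
induction that $\nm{u_s}_{G_s}\le\sqrt8\,K\sum_{t\le s}\lambda_t\sqrt{N_t}$, which
is trivial for $s=0$. Put $w=G_{s-1}u_{s-1}/N_s$. Since $G_{s-1}\preceq G_s$, the
Cauchy--Schwarz inequality and the induction hypothesis give
\[
u_s^\top w\le N_s^{-1}\nm{u_{s-1}}_{G_{s-1}}\nm{u_s}_{G_s}
\le\sqrt8\,K(m_s-1)\lambda_s\nm{u_s}_{\tS_s}.
\]
So Lemma~\ref{lem:step} applies with $m=m_s$. Its first bound completes the
induction, and the other two are the assertions of the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:false}]
Here $\theta^*=(1,0,\dots,0)^\top$, $\beta^*=Q_\tau(Y)\theta^*$ and $\Sigma=I$.
Assumption~\ref{as:2} holds with $s_e=s_0=\sigma=B=\rho=1$ and $M_4=3$.
Assumption~\ref{as:1} holds with $F_u=1$ and, for instance,
$q^2=\sigma_\varepsilon^2=2\E\exp|\varepsilon|$. Moreover $r\to0$,
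$r^2/\lambda_b=O(\sqrt{b\ell/n})\to0$ and $bn_*/n\to0$. Thus the conditions on
$n_1$ and on the penalties eventually hold.

Since $m_t=t$, Theorem~\ref{thm:orig} gives, with probability tending to one,
\[
\max_{t\le b}\nm{u_t}_2\le4c\sqrt{b\ell/n}<\tau,\qquad
\nm{u_b}_1\le50b^2\lambda_b .
\]
In particular $\hth_1^{(t)}>0$, so $\kappa_{t,1}=1$, for all $t\le b$. Sum the
first coordinate of \eqref{eq:kkt} over the batches and divide by $N_b$:
\begin{equation}\label{eq:sum}
u_{b,1}+\lambda_b\sum_{t=1}^b\sqrt{t/b}
=\frac1{N_b}\sum_{t=1}^b\xi_{t,1}(\hb^{(t)})-\sum_{j\ge2}(\tS_b)_{1j}u_{b,j}.
\end{equation}
It remains to show that both terms on the right are $o_P(b\lambda_b)$.

For the first term use the decomposition \eqref{eq:split}. By Chebyshev's
inequality, $N_b^{-1}\sum_t\xi_{t,1}(\beta^*)=O_P(N_b^{-1/2})=o_P(\lambda_b)$.
Apply \eqref{eq:fluct} with $a=s=t$ for each $t\le b$, and \eqref{eq:bias}. Outside
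an event of probability $2b/p^2$, the other two parts contribute
$O(rb\lambda_b+r^2)=o(b\lambda_b)$.

For the second term, $(\tS_b)_{1j}$ is an average of $N_b$ independent signs. By
Hoeffding's inequality, $\max_{j\ge2}|(\tS_b)_{1j}|\le2\sqrt{\ell/N_b}$ with
probability at least $1-2/p$. The term is then at most
$100\sqrt{b\ell/n}\;b\lambda_b=o(b\lambda_b)$ in absolute value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:new}]
With $u=\tau(\cth^{(s)}-\theta^*)$, the optimality condition for \eqref{eq:new} is
$\tS_su=g-\lambda_s\kappa$, where $g=N_s^{-1}\sum_{t\le s}\xi_t(\hb^{(t^-)})$. By
Lemma~\ref{lem:curv}, and Lemma~\ref{lem:score} with $a=1$, \eqref{eq:curv} and
\eqref{eq:score} hold outside an event of probability $5/p^2$. Apply
Lemma~\ref{lem:step} with $w=0$ and $m=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We have $r_1\lesssim1$. Since $N_{t^-}\ge N_t/2$, we also have
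$r_{0,t^-}^2\lesssim s_0\ell/N_t\lesssim\sqrt{\ell/N_t}$. Summing
$n_t/\sqrt{N_t}\le2(\sqrt{N_t}-\sqrt{N_{t-1}})$ gives
$r_0^2\lesssim\sqrt{\ell/N_s}$. Hence
$\lambda_*(N_s,r_0,r_1)\lesssim\sqrt{\ell/N_s}$.
\end{proof}

\section{Technical Lemmas}

The definition of $n_*$ is used only through
\begin{equation}\label{eq:nstar}
\frac B\sigma\sqrt{\ell/n_*}\le\frac1{20},\qquad
K\sigma\sqrt{M_4\ell/n_*}\le\frac1{12800}.
\end{equation}
We use the Ledoux--Talagrand contraction inequality in the following form
\citep[Theorem~11.6]{blm}. Let $\zeta_i$ be independent uniform signs, let
$\varphi_i$ be $L$-Lipschitz with $\varphi_i(0)=0$, and let $T\subset\R^n$ be a
bounded set containing $0$. Then for every convex nondecreasing $\Psi$,
\[
\E\Psi\Big(\sup_{x\in T}\sum_i\zeta_i\varphi_i(x_i)\Big)
\le\E\Psi\Big(L\sup_{x\in T}\sum_i\zeta_ix_i\Big).
\]
Its standard consequence below serves for both \eqref{eq:curv} and
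\eqref{eq:score}. Assumptions~\ref{as:1}--\ref{as:2} and $n_1>n_*$ are in force
throughout.

\begin{lemma}\label{lem:mgf}
Let $W_1,\dots,W_n$ be independent copies of $W=(Y,X)$. Let $\varphi(W,\cdot)$ be
$L$-Lipschitz with $\varphi(W,0)=0$, and put
$U(v)=\sum_{i=1}^n\{\varphi(W_i,X_i^\top v)-\E\varphi(W,X^\top v)\}$. For
$N\ge n_*$, $r>0$ and $h=\sqrt{\ell/N}/(Lr\sigma)$,
\[
\sup_{\nm{v}_1\le r}\E\exp\{hU(v)\}\le p^{4n/N},\qquad
\E\exp\Big\{h\sup_{\nm{v}_1\le r}U(v)\Big\}\le2p\cdot p^{4n/N}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:nstar}, $2hLrB\le1$. For fixed $v$, each summand of $hU(v)$ is
centered, is bounded by $1$, and has variance at most $(hLr\sigma)^2=\ell/N$. The
first bound follows from $\exp x\le1+x+x^2$ on $[-1,1]$.

Symmetrization, followed by contraction conditionally on the data, bounds the
second expectation by
\begin{align*}
\E\exp\Big\{2h\sup_{\nm{v}_1\le r}\sum_i\zeta_i\varphi(W_i,X_i^\top v)\Big\}
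&\le\E\exp\Big\{2hLr\Big\Vert\sum_i\zeta_iX_i\Big\Vert_\infty\Big\}\\
&\le2\sum_{j=1}^p\prod_{i=1}^n\E\cosh(2hLrX_{i,j}).
\end{align*}
Since $\cosh x\le1+x^2$ on $[-1,1]$, each factor is at most
$1+4\ell/N\le p^{4/N}$.
\end{proof}

The next proof uses truncation, as is customary for lower bounds on sample
covariances; compare \citet{km}.

\begin{lemma}\label{lem:curv}
For each $s$, with probability at least $1-p^{-2}$, \eqref{eq:curv} holds for all
$u$.
\end{lemma}

\begin{proof}
The function $\psi(x)=\min(x^2,M_4)$ is $L$-Lipschitz with $L=2\sqrt{M_4}$, and
$\psi(x)\ge x^2-x^4/(4M_4)$. So $\E\psi(X^\top v)\ge3/4$ when $\nm{v}_\Sigma=1$.
Apply Lemma~\ref{lem:mgf} with $\varphi=-\psi$, $n=N=N_s$ and
$r=200K\sqrt{N/n_*}$. By Markov's inequality and \eqref{eq:nstar}, outside an event
of probability $2p^{5-8}\le p^{-2}$,
\[
\sup_{\nm{v}_1\le r}U(v)\le8\ell/h=3200\,NK\sigma\sqrt{M_4\ell/n_*}\le N/4 .
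\]
If $\nm{u}_\Sigma\le\nm{u}_1/r$, then \eqref{eq:curv} holds. Otherwise
$v=u/\nm{u}_\Sigma$ has $\nm{v}_1\le r$, and
$\nm{v}_{\tS_s}^2\ge N^{-1}\sum_{t,i}\psi(X_{ti}^\top v)\ge3/4-1/4$. This again
gives \eqref{eq:curv}.
\end{proof}

\begin{lemma}\label{lem:score}
Let $1\le a\le s$. For $a\le t\le s$, let $\beta_t$ be a function of
$\mathcal D_1,\dots,\mathcal D_{\max(t-1,a)}$. Suppose that
$\nm{\beta_t-\beta^*}_1\le r_1$ and
$\sum_{t=a}^sn_t\nm{\beta_t-\beta^*}_\Sigma^2\le N_sr_0^2$ always hold, and that
$\lambda_s\ge\lambda_*(N_s,r_0,r_1)$. Then, with probability at least $1-4p^{-2}$,
the vector $g=N_s^{-1}\sum_{t=a}^s\xi_t(\beta_t)$ satisfies \eqref{eq:score} for
all $u$.
\end{lemma}

\begin{proof}
Write $N=N_s$ and $\mu(\beta)=\E\{e(\beta)X\}$. Following \citet{zhang}, split the
score into three parts,
\begin{equation}\label{eq:split}
\xi_t(\beta)=\xi_t(\beta^*)+\Delta_t(\beta)+n_t\mu(\beta),
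\end{equation}
where this equation defines $\Delta_t$. By the definition of $Z$,
\begin{equation}\label{eq:int}
e(\beta^*+v)-e(\beta^*)=\int_0^{X^\top v}\{\tau-\mathbf 1(\varepsilon\le y)\}\,dy .
\end{equation}

\emph{First part.} By \eqref{eq:center}, conditionally on $X$, the variable
$e(\beta^*)$ is centered, has variance at most $q^2$, and has $m$-th absolute
moment at most $m!(2q)^m/2$. Take $\eta=2\sqrt{\ell/N}/(q\sigma)$, so that
$2\eta qB\le1/5$ by \eqref{eq:nstar}. Expanding the exponential, for each
coordinate $X_j$ of $X$,
\[
\E\exp\{\pm\eta e(\beta^*)X_j\}
\le1+\eta^2q^2\sigma^2\Big\{\frac12+2\sum_{m\ge1}(2\eta qB)^m\Big\}
\le1+\frac{4\ell}N .
\]
Use Markov's inequality and a union bound over $j$ and the sign. Outside an event
of probability $2p\cdot p^{4-7.2}\le2p^{-2}$,
\begin{equation}\label{eq:oracle}
\Big\Vert\sum_{t=a}^s\xi_t(\beta^*)\Big\Vert_\infty\le3.6\,q\sigma\sqrt{N\ell}.
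\end{equation}

\emph{Second part.} Fix $j$ and a sign. By \eqref{eq:int},
$\pm\Delta_{t,j}(\beta^*+v)$ is the process $U(v)$ of Lemma~\ref{lem:mgf} on batch
$t$, with $\varphi(W,x)=\pm X_j\int_0^x\{\tau-\mathbf 1(\varepsilon\le y)\}\,dy$
and $L=B$. Take $r=r_1$. For $t=s,s-1,\dots,a+1$ in turn, condition on the earlier
batches. This fixes $\beta_t$, so the first bound of that lemma applies. For $t=a$
use the second bound. Altogether,
\[
\E\exp\Big\{\pm h\sum_{t=a}^s\Delta_{t,j}(\beta_t)\Big\}
\le2p\prod_{t=a}^sp^{4n_t/N}\le2p^5 .
\]
Hence, outside an event of probability $2p\cdot2p^{5-9}\le2p^{-2}$,
\begin{equation}\label{eq:fluct}
\Big\Vert\sum_{t=a}^s\Delta_t(\beta_t)\Big\Vert_\infty
\le9\ell/h=9Br_1\sigma\sqrt{N\ell}.
\end{equation}

\emph{Third part.} Since $F(0)=\tau$, \eqref{eq:center} and \eqref{eq:int} give
$|\E\{e(\beta^*+v)\mid X\}|\le F_u(X^\top v)^2/2$. By H\"older's inequality,
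\begin{equation}\label{eq:bias}
|u^\top\mu(\beta^*+v)|\le\tfrac12F_uM_3\nm{v}_\Sigma^2\nm{u}_\Sigma .
\end{equation}

The bounds \eqref{eq:oracle} and \eqref{eq:fluct} add up to at most
$0.45N\lambda_s$. By \eqref{eq:bias}, the third part contributes at most
$\frac12F_uM_3r_0^2\nm{u}_\Sigma\le\frac12K\lambda_s\nm{u}_\Sigma$ to $u^\top g$.
This proves \eqref{eq:score}.
\end{proof}

\end{document}
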